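# Verifying Bayes-Nash Equilibria under Minimum-Revenue Core Payments Is Hard, Even with Three Bids per Bidder and Independent Uniform Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for verifying $\varepsilon$-Bayes-Nash equilibria ($\varepsilon$-BNEs) in combinatorial auctions. Bosshard, Bünz, Lubin, and Seuken (2020) reduce this task to finitely many best response problems, each with one variable per bundle. We show that it remains intractable under every minimum-revenue core-selecting payment rule, including VCG-nearest. For every fixed $\gamma\in(0,1/32)$, it is NP-hard to tell whether truthful bidding is a $\gamma$-BNE or leaves some bidder a gain of $1/32$. This holds even if values are independent and uniform on subintervals of $[0,1]$, one bidder has three bundles, all others have one, and winner determination is easy.

Our main technical contribution is an auction in which a bidder's payment is exactly the output of a prescribed piecewise linear circuit with bounded gate values, although the bids that implement the circuit range freely over wide intervals. The same construction shows that rounding a profile to a regular grid, as Bosshard et al. do, can require a number of cells exponential in the number $n$ of bidders.

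Finally, for values and bids in $[0,1]$ and worst-case priors, approximating a two-minded bidder's best response utility under VCG-nearest within a small constant takes $n^{\Theta(n)}$ evaluations of his expected utility. Polynomially many suffice under a core-selecting rule whose revenue exceeds the minimum by at most an inverse-polynomial amount.

## 1. Introduction

In a combinatorial auction (CA), bidders place bids on bundles of goods. Many large CAs charge payments in the *core*, so that no coalition has offered the seller a better deal than the one he accepts (Day & Milgrom, 2008). To limit the gains from manipulation, these auctions choose core payments of minimum total revenue (Day & Raghavan, 2007). The best-known rule of this kind is VCG-nearest (Day & Cramton, 2012). Such rules are not strategyproof and their equilibria are rarely known in closed form, so they are often compared using numerically computed equilibria.

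### 1.1 Verification in CAs

A computed equilibrium is useful only if we know how much a bidder could gain by deviating from it. Bosshard, Bünz, Lubin, and Seuken (2020), henceforth BBLS, give a method for bounding this gain when values are independent and bounded and utilities are linear. They first round the candidate strategies to piecewise constant ones on a grid of valuations. They then compute a best response at each grid point, and a convexity argument extends the resulting bound to all valuations. Their theorem holds for every mechanism.

The theorem leaves two costs open. One is how fine the grid must be for the rounded profile to be about as good as the candidate. The other is the cost of a best response. BBLS use a local search and caution that it does not guarantee a global optimum. In their experiments, values are smoothly distributed and each bidder has at most two bundles. One might hope that in such settings both costs are polynomial, because the search has low dimension and the randomness in the other bids should smooth out the expected utility. We show that this hope fails for every minimum-revenue core-selecting rule.

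### 1.2 Prior Work on Verification and Core Payments

Rigorous control of best responses is available for other mechanisms. Bosshard, Wang, and Seuken (2018) obtain it for non-decreasing payment rules, and show that VCG-nearest is not one of them. Balcan, Sandholm, and Vitercik (2019) and Pieroth and Sandholm (2024) use bounded densities to justify searching a finite grid of bids, for example in first-price CAs. The latter also point out that the analysis of BBLS omits the error of the best response search.

The hardness results we know of have other sources. Cai and Papadimitriou (2014) show that equilibria of simultaneous auctions are hard to find and to recognize, but their bids have as many coordinates as there are items. Filos-Ratsikas, Giannakopoulos, Hollender, Lazos, and Poças (2021) prove query lower bounds and NP-hardness for best responses in implicitly specified first-price auctions, at exact or exponentially high accuracy. In our hardness result, bids have at most three coordinates, the priors are uniform, and the accuracy is constant.

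Several papers study how a bidder can affect his own core payment. Beck and Ott (2013) show that overbidding on a losing bundle can lower it, and BBLS observe this numerically for VCG-nearest. Bosshard and Seuken (2021) show that an optimal bid may need exponentially many bundles, and interpret such bids as programs executed by the allocation rule. In our construction the allocation stays fixed and the payment rule does the computing. Erdil and Klemperer (2010) and Abhishek and Hajek (2012) study how fast a winner's payment grows with his bid. The latter conjecture a slope of at most one for single-minded bidders under the quadratic rule. Our examples need a multi-minded bidder and do not address that conjecture.

### 1.3 Overview of our Contribution

We first show that the minimum-revenue core can evaluate a circuit without error, even though the bids that implement the circuit are noisy (Section 3). We derive two lower bounds from this, both for independent uniform values (Section 4):

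- With one three-minded bidder, verification up to a constant is NP-hard. This applies to every verification method.
- With one two-minded bidder, the rounding step of BBLS can turn a good approximate equilibrium into a poor one on every regular grid of subexponential size. This holds even if exact best responses are free.

We then determine, up to a constant in the exponent, how many utility evaluations a best response needs under VCG-nearest when bids are bounded (Section 5). The upper bound also locates the source of the difficulty: it disappears if revenue only has to be nearly minimal.

## 2. Preliminaries

### 2.1 Formal Model

There is a set $N$ of $n$ bidders. An *$r$-minded* bidder has a fixed list of $r$ bundles, called his *atoms*. He has a value for each atom, submits a nonnegative bid on each, and wins at most one. The allocation maximizes reported welfare, with ties broken arbitrarily. Utility is value minus payment.

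Given a prior and a strategy profile, $\bar u_i(v_i,b_i)$ is the expected utility of bidder $i$ with valuation $v_i$ and bid $b_i$. His *best response utility* is the supremum of $\bar u_i(v_i,\cdot)$. His *utility loss* is this supremum minus the expected utility of his prescribed bid. The profile is an *$\varepsilon$-BNE* if the loss is at most $\varepsilon$ for every bidder and valuation.

Let $w(C)$ be the largest reported welfare achievable by the bidders in $C\subseteq N$. Let $\pi_i$ be bidder $i$'s winning bid (zero if he loses) minus his payment $p_i$. For a vector $x$ we write $x(T)=\sum_{i\in T}x_i$, and for a number we write $x^+=\max\{x,0\}$. The payments are in the *core* if
$$\pi\ge0\quad\text{and}\quad \pi(T)\le w(N)-w(N\setminus T)\ \text{ for all }T\subseteq N. \tag{1}$$
In particular, $\pi_i$ is at most the VCG payoff $\pi_i^V=w(N)-w(N\setminus\{i\})$. Thus each bidder pays at least his VCG payment, which is nonnegative, and losers pay zero.

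An *MRC rule* is any measurable rule that selects core payments of minimum total revenue. *VCG-nearest* is the MRC rule that selects the $\pi$ closest to $\pi^V$ in Euclidean distance.

### 2.2 Challenger Auctions

We describe auctions by saying which atoms *conflict*, i.e., share a good. Any conflict pattern can be realized with one good per conflicting pair and one private good per atom.

**Definition 1.** In a *challenger auction*, all bidders except bidder 1 are single-minded, and the atoms are divided into *incumbents* and *challengers* as follows.

- No two incumbents conflict.
- Any two challengers conflict, except for designated *compatible pairs*. No three challengers are pairwise compatible.
- Bidder 1 owns one incumbent, his *main atom*, and possibly some challengers, his *side atoms*. Side atoms belong to no compatible pair and do not conflict with the main atom.
- One single-minded challenger, the *rival*, belongs to no compatible pair. The only incumbent he conflicts with is the main atom.

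We write $b_j$ for the bid on incumbent $j$, so that $b_1$ is the bid on the main atom, and $y$ for the rival's bid. The *net bid* $c_\ell$ of a challenger $\ell$ is the bid on it, minus $b_1$ if $\ell$ is a side atom. Let $\mathcal L$ consist of all single challengers and all compatible pairs. For $L\in\mathcal L$, let $I(L)$ be the set of incumbents that conflict with a member of $L$.

**Lemma 1.** *Suppose that all bids on incumbents are positive and $c(L)<b(I(L))$ for all $L\in\mathcal L$. Then the incumbents form the unique efficient allocation, and the core is given by*
$$0\le p_j\le b_j\ \text{ for all incumbents }j,\qquad p(I(L))\ge c(L)\ \text{ for all }L\in\mathcal L. \tag{2}$$

*Proof.* Any allocation accepts a set $L\in\mathcal L\cup\{\emptyset\}$ of challengers and leaves the owners of some set $T\supseteq I(L)$ of incumbents with nothing. Its welfare exceeds that of the incumbents by $c(L)-b(T)$. This is negative unless $L=T=\emptyset$.

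Given $\pi\ge0$, the constraints (1) say that for every allocation, the revenue is at least its welfare minus the payoffs $\pi_i$ of the bidders it serves. For the allocation above, this reads $p(T)\ge c(L)$. The case $L=\emptyset$ gives $p\ge 0$, so otherwise only $T=I(L)$ matters. ∎

Challenger auctions are easy to run at every bid profile. For winner determination, we try each $L\in\mathcal L\cup\{\emptyset\}$ and add all incumbents that are still available. The same enumeration, with an auxiliary variable for each $(b_j-\pi_j)^+$, describes the core by a linear system of polynomial size. Hence VCG-nearest payments can be computed in polynomial time.

The *relaxed program* minimizes revenue subject to (2), but without the rival's constraint $p_1\ge y$ and without the cap $p_1\le b_1$.

**Lemma 2.** *Under the assumptions of Lemma 1, suppose that all optimal solutions of the relaxed program have $p_1=F$. Then every MRC rule charges bidder 1 exactly $\max\{y,\min\{b_1,F\}\}$.*

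*Proof.* Let $R(z)$ be the optimum of the relaxed program with $p_1$ fixed to $z$. This function is convex and has the unique minimizer $F$. It is finite for $z\ge\min\{b_1,F\}$, because paying one's bid is feasible and raising $p_1$ preserves feasibility. Its unique minimizer on $[y,b_1]$ is therefore the point closest to $F$. ∎

**Lemma 3.** *Suppose that all bidders are truthful and the assumptions of Lemma 1 hold at all valuation profiles. Then a single-minded challenger has utility loss zero, and a single-minded incumbent has utility loss at most his value.*

*Proof.* Every allocation that serves the challenger is inefficient at his true value. If he wins by deviating, his VCG payment therefore exceeds his value. An incumbent gets nonnegative utility from a truthful bid, and no bid gives him more than his value. ∎

## 3. Evaluating Circuits with Noisy Bids

A *circuit* with inputs $t_1,\dots,t_k$ and $S>k$ gates computes
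$$x^*_g=t_g^+\quad(g\le k),\qquad x^*_g=(x^*_{g_1}+x^*_{g_2}-x^*_{g_3})^+\quad(k<g\le S).$$
Here $g_1,g_2,g_3$ are earlier gates, any of which may be omitted. The output is $F(t)=x_S^*$. By inserting $O(S)$ copy gates, we may assume that the operands of each gate are distinct and that each gate is used as an operand at most twice.

**Theorem 1.** *Given a circuit with $k$ inputs and $S$ gates, one can construct in polynomial time a challenger auction with $O(S)$ bidders and $k$ designated input challengers. Each input challenger conflicts with exactly one incumbent, its input incumbent, and may be either a side atom or a single-minded bidder. Let $t_1,\dots,t_k$ be their net bids. Suppose that*

1. *every challenger other than the rival and the input challengers bids in $[8,9]$;*
2. *every incumbent other than the main atom and the input incumbents bids in $[4,5]$;*
3. *$y<b_1$, and input incumbent $g$ bids more than $t_g^+$ for each $g\le k$;*
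4. *all gate values at the input $t$ are at most 1.*

*Then the incumbents win, and every MRC rule charges bidder 1 exactly*
$$\max\{y,\min\{b_1,F(t)\}\}.$$

The payment does not depend on where in their intervals the bids in conditions 1 and 2 lie. It is classical that linear programs can evaluate circuits (Dobkin, Lipton, & Reiss, 1979). The difficulty here is that our program has a fixed objective, only covering constraints and bounds, and right-hand sides that we do not control. We first express the circuit as a penalty function that contains no constants. We then build an auction whose minimum revenue equals this function, up to scaling and an additive term that collects all the noise.

### 3.1 From Circuits to Penalties

For each gate $g$ we introduce nonnegative variables $x_g$, $h_g$ and $z_{g,1},\dots,z_{g,5}$, and we put $h_{S+1}=0$. The *penalty terms* are
$$
\begin{aligned}
&(x_{g_1}+x_{g_2}-x_{g_3}-x_g)^+ && (k<g\le S),\\
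&\textstyle(x_g+h_{g+1}-\sum_{i=1}^5 z_{g,i})^+ && (g\le S),\\
&(z_{g,i}-h_g)^+ && (g\le S,\ i\le5).
\end{aligned}
$$
Let $\Delta$ be their sum, and let $\Phi=h_1+\Delta$. The first family pushes each $x_g$ up to the value of its gate. The other two attach a cost of $5^{-g}$ to $x_g$, which keeps it from going higher.

The *intended solution* has $x_g=x_g^*$ and $h_g=z_{g,i}=(x^*_g+h_{g+1})/5$. There $\Delta=0$ and $\Phi=\Phi^*:=\sum_g5^{-g}x_g^*$.

**Lemma 4.** *If all variables are nonnegative and $x_g\ge t_g$ for $g\le k$, then $\Phi\ge\Phi^*$, with equality only if $x=x^*$.*

*Proof.* The last two families of terms give $5h_g\ge x_g+h_{g+1}-\Delta$, and hence
$$h_1\ge\sum_g5^{-g}x_g-\Delta/4.$$
Put $\delta_g=x_g-x_g^*$ and $E=\sum_g5^{-g}|\delta_g|$. For $g\le k$ we have $\delta_g\ge0$. For $g>k$,
$$x_g\ge(x_{g_1}+x_{g_2}-x_{g_3})^+-\Delta\ge x_g^*-\sum_{f<g}|\delta_f|-\Delta.$$
In both cases,
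$$\delta_g=|\delta_g|-2(-\delta_g)^+\ge|\delta_g|-2\Delta-2\sum_{f<g}|\delta_f|.$$
Since $\sum_{g>f}5^{-g}\le5^{-f}/4$, summing yields $\sum_g5^{-g}\delta_g\ge E/2-\Delta/2$. Therefore $\Phi\ge\Phi^*+\Delta/4+E/2$. ∎

### 3.2 From Penalties to Payments

The idea is that an incumbent who conflicts with both members of a compatible pair appears only once in the pair's constraint. Comparing that constraint with the two individual ones cancels the challengers' bids and leaves only this incumbent's payment.

*Proof of Theorem 1.* **Construction.** Each variable of $\Phi$ becomes an incumbent, and we identify the variable with his payment. The main atom is $x_S$, and the input incumbents are $x_1,\dots,x_k$.

Each penalty term has the form $(p(B)-p(A))^+$ for disjoint sets $A,B$ of variables. For each term we add three challengers $\ell_A,\ell_B,\ell_{AB}$, called *ports*. They conflict with the variables in $A$, $B$ and $A\cup B$, respectively. The pairs $\{\ell_{AB},\ell_A\}$ and $\{\ell_{AB},\ell_B\}$ are compatible, and there are no other compatible pairs.

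Suppose that variable $j$ lies in the set $A$ of $\alpha_j$ terms and in the set $B$ of $\beta_j$ terms. We add *padding ports*, for which $j$ is the only conflicting variable, until $j$ conflicts with exactly
$$7+\alpha_j-\mathbf 1[j=h_1] \tag{3}$$
ports. This is possible if $\alpha_j+2\beta_j\le7-\mathbf 1[j=h_1]$. Indeed, $\alpha_j+2\beta_j$ is at most $1+4+2$ for $x_g$, equals $3$ for $z_{g,i}$, equals $7$ for $h_g$ with $g>1$, and equals $5$ for $h_1$.

Finally, each port $\ell_0$ gets its own *block* of eight new incumbents $a_0,\dots,a_7$, called *absorbers*, and seven new challengers $\ell_1,\dots,\ell_7$, called *helpers*. For $i=0,\dots,7$, the challenger $\ell_i$ conflicts with all absorbers of the block except $a_i$. Together with the rival and the input challengers, this gives $O(S)$ bidders.

Each port or helper bids at most 9 and conflicts with absorbers who bid at least 28 in total. The two ports of a compatible pair have different blocks. With condition 3, the assumptions of Lemma 1 therefore hold.

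**A lower bound on revenue.** Consider a feasible solution of the relaxed program, with revenue $R$. For each port or helper $\ell$, let $e_\ell=p(I(\ell))-c_\ell\ge0$ be its surplus. The constraints of the two compatible pairs of a term are equivalent to
$$e_{\ell_{AB}}+e_{\ell_A}\ge p(A),\qquad e_{\ell_{AB}}+e_{\ell_B}\ge p(B). \tag{4}$$
Thus the three ports of the term have total surplus at least
$$\max\{p(A),p(B)\}=p(A)+(p(B)-p(A))^+.$$

Let $C$ be the sum of the bids of all ports and helpers. Each absorber conflicts with exactly seven of them, and the count for a variable is given by (3). Double counting yields
$$\sum_\ell e_\ell=7R+\sum_{\text{terms}}p(A)-h_1-C.$$
The left side is at least $\sum_{\text{terms}}p(A)+\Delta$, so $7R\ge C+\Phi$. The input challengers enforce $x_g\ge t_g$. By Lemma 4,
$$7R\ge C+\Phi^*,\quad\text{with equality only if }p_1=F(t). \tag{5}$$

**Attaining the bound.** Give the variables their intended values. By condition 4, $x_g\le1$ and $h_g=z_{g,i}\le1/4$. Thus the caps on the variables hold, and $p(B)\le p(A)\le2$ in every term. We choose the absorbers' payments so that each port $\ell_{AB}$ has surplus $p(A)$ and all other ports and helpers have surplus zero. This satisfies (4) and gives equality in (5).

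It remains to check that such payments exist. In the block of a port $\ell_0$ we need $\sum_{j\ne i}a_j=c_i'$ for $i=0,\dots,7$, where $c'_i=c_{\ell_i}\in[8,9]$ for $i\ge1$ and $c_0'=c_{\ell_0}-d$. Here $d$ is the total payment of the variables in conflict with $\ell_0$, minus its desired surplus. So $d$ equals $p(A)$, $p(B)$ or a single variable, and $c'_0\in[6,9]$. The solution is
$$a_i=\frac17\Big(\sum_{j\ne i}c'_j-6c'_i\Big).$$
It lies in $[0,15/7]$ for $i\ge1$ and in $[2/7,27/7]$ for $i=0$. All absorbers thus pay between 0 and 4, which is feasible.

Hence every optimal solution of the relaxed program has $p_1=F(t)$, and Lemma 2 completes the proof. ∎

## 4. Lower Bounds for Verification

We now use Theorem 1 to offer bidder 1 a discount that is hard to find. The results of this section hold whether bids are unbounded or capped at the largest possible value.

### 4.1 The Discount Auction

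We use circuits with three inputs $\tau,\lambda,P$ and output $P-D$, where $D\in[0,P]$ is the *discount*. All gate values will lie in $[0,1]$ whenever the inputs are at most 1. A negative input acts as zero.

The input $P$ is always supplied by a single-minded challenger. Values are independent and uniform on the following intervals.

| Atom | Interval |
|---|---|
| Main atom, ports, helpers | $[8,9]$ |
| Side atoms, rival | $[0,1]$ |
| Challenger supplying $P$ | $[3/4,1]$ |
| Challenger supplying $\tau$, if not a side atom | $[0,1/4]$ |
| Input incumbents of side atoms | $[1/2,1]$ |
| All other incumbents | $[4,5]$ |

Given $\gamma>0$, let $K=\lceil1/\gamma\rceil$. We replace each single-minded incumbent by $K$ clones with the same conflicts. Their values are independent and uniform on his interval scaled by $1/K$. The revenue and the challengers' constraints depend only on the clones' total payment, which can be anything between zero and their total bid. Theorem 1 therefore still applies, with total bids in place of individual ones.

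At the very end we divide all values by 9, so that they lie in $[0,1]$. The proofs use the undivided scale. Note that the upper endpoint of every interval is at least $9/8$ times its lower endpoint, regardless of the size of the circuit.

**Lemma 5.** *Suppose that, against truthful opponents, $\Pr[D>0]\le\psi$ for every choice of net bids below 1 on the side atoms. Then under truthful bidding, bidder 1 has utility loss at most $\psi$, and every other bidder has utility loss at most $5/K$.*

*Proof.* The second claim follows from Lemma 3. For the first, let $v\ge8$ be bidder 1's value for the main atom, and fix any bid of his. We ignore ties, which have probability zero.

No allocation containing the main atom has higher welfare than the incumbents. So if $y>b_1$, or if the net bid on a side atom exceeds the bid of its input incumbent, then bidder 1 does not win the main atom. His utility is then at most $1\le v-1$. Otherwise Theorem 1 applies, and the discount saves him at most $\mathbf 1[D>0]$. His expected utility is thus at most $U(b_1)+\psi$, where
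$$U(b_1)=\mathbb E\big[\mathbf 1[y<b_1]\,(v-\max\{y,\min\{b_1,P\}\})+\mathbf 1[y>b_1]\big].$$

For $b_1\ge1$ we have $U(b_1)=U(1)$. For $b_1<1$, the payment on the event $y<b_1$ falls by at most $1-b_1$, while at least $v-2$ is lost on an event of probability $1-b_1$. Hence $U(b_1)\le U(1)$. The truthful bid has $b_1\ge8$ and negative net bids, so it earns at least $U(1)$. ∎

Conversely, suppose that the prescribed bid has $b_1>1$ and yields $D=0$, while some net bids below $1/2$ yield $D=P$ almost surely. Submitting these net bids with $b_1=2$ lowers bidder 1's payment from $\max\{y,P\}$ to $y$. His utility loss is then at least
$$\mathbb E[(P-y)^+]\ge\mathbb E[(3/4-y)^+]\ge 9/32, \tag{6}$$
which is $1/32$ after division by 9.

Both of our circuits iterate the tent map, a standard way to get exponentially many oscillations from few gates (e.g., Telgarsky, 2016):
$$\tau_1=\min\{\tau,\lambda\},\qquad\tau_{i+1}=2\min\{\tau_i,\lambda-\tau_i\}\quad(i=1,\dots,m).$$
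They then compute a score $\sigma\in[0,1]$ and set $D=\min\{2^{m+2}\sigma,P\}$. The identities
$$\min\{x,x'\}=x-(x-x')^+,\qquad\max\{x,x'\}=x+(x'-x)^+,$$
$$\min\{2x,x'\}=x+\min\{x,x'-x\}\quad\text{for }x\le x'$$
implement minima, maxima and capped doubling with $O(1)$ gates each, without leaving $[0,1]$.

### 4.2 Hardness of Verification

**Theorem 2.** *Fix any MRC rule and any $\gamma\in(0,1/32)$. Consider challenger auctions in which bidder 1 is three-minded and all values are independent and uniform on subintervals of $[0,1]$ of length $\Omega(\gamma)$. It is NP-hard to distinguish the following two cases:*

- *truthful bidding is a $\gamma$-BNE;*
- *under truthful bidding, bidder 1 has utility loss at least $1/32$ at every valuation.*

*Under the Exponential Time Hypothesis, no algorithm distinguishes them in time $2^{o(n)}$.*

*Proof.* Take a 3-CNF formula with $m$ variables. We may assume that the all-false assignment does not satisfy it. Both $\tau$ and $\lambda$ are supplied by side atoms. Give the positive literal of variable $i$ the strength $(\tau_i-(\lambda-\tau_i))^+$, and the negative literal the strength $((\lambda-\tau_i)-\tau_i)^+$. Let $\sigma$ be the minimum, over all clauses, of the largest strength in the clause.

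At most one literal of each variable has positive strength. If the formula is unsatisfiable, then $\sigma=0$ for all inputs. Lemma 5 with $\psi=0$ gives the first case.

Now suppose that there is a satisfying assignment. Put $\lambda=1/4$ and $\tau_{m+1}=\lambda/2$. Going backwards, put $\tau_i=\lambda-\tau_{i+1}/2$ if variable $i$ is true and $\tau_i=\tau_{i+1}/2$ otherwise. These numbers are the iterates of $\tau=\tau_1\in(0,1/4)$, and $\tau_i>\lambda/2$ exactly for the true variables.

Moreover, $\tau_i/\lambda$ is an odd multiple of $2^{-(m+2-i)}$, so $|2\tau_i-\lambda|\ge2^{-m}\lambda=2^{-m-2}$. Every true literal has at least this strength, and hence $D=P$. The truthful bid instead makes all $\tau_i$ zero. Some clause has only positive literals, so this bid yields $D=0$. By (6), we are in the second case.

For fixed $\gamma$, the number of bidders is linear in the number of variables and clauses. The last claim thus follows from the sparsification lemma, by which the Exponential Time Hypothesis excludes algorithms for 3-SAT that are subexponential in this number (Impagliazzo, Paturi, & Zane, 2001). ∎

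**Remark 1.** A two-minded bidder suffices if one opponent's value is commonly known. Let $\lambda$ be supplied by a single-minded challenger with value $1/4$. The proof is unchanged.

### 4.3 The Size of the Verification Grid

Before computing their bound, BBLS divide each value space into a regular grid and let every valuation use the bid of the lower corner of its cell. We call the result the *converted profile*. In their experiments, the bound approaches the estimated loss of the original candidate at a polynomial rate as the grid is refined. We show that this convergence can take exponentially long to begin.

**Theorem 3.** *Fix any MRC rule and any $\gamma\in(0,1/32)$. For every integer $m\ge\log_2(1/\gamma)$, there is a challenger auction with $O(m/\gamma)$ bidders, a two-minded bidder 1, and independent values uniform on subintervals of $[0,1]$, such that:*

- *truthful bidding is a $\gamma$-BNE;*
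- *for every $J\le2^{m-1}$, its conversion on regular grids with $J$ cells per axis gives bidder 1 a utility loss of at least $1/32$.*

*Proof.* Now $\lambda$ is supplied by a side atom and $\tau$ by a single-minded challenger. Let
$$\sigma=\min\big\{\lambda-\tau_1,\ \lambda-\min\{2^m\tau_{m+1},\lambda\}\big\}.$$
This circuit has $O(m)$ gates. A positive discount requires $\tau<\lambda$ and $\tau_{m+1}<2^{-m}\lambda$. The tent map preserves Lebesgue measure on $[0,\lambda]$, so for $\lambda<1$ the set of such $\tau$ has measure at most $2^{-m}$. Since $\tau$ has density 4, Lemma 5 applies with $\psi=2^{2-m}$. Division by 9 gives the first claim.

In the converted profile all bids stay in their intervals, and almost surely $\tau=i/(4J)$ for an integer $0\le i<J$. Let $j=\lceil\log_2J\rceil\le m-1$, and let bidder 1 choose
$$\lambda=2^j/(4J)\in[1/4,1/2).$$
Then $\tau/\lambda=i/2^j$. It follows that $\tau_{j+1}\in\{0,\lambda\}$ and $\tau_{m+1}=0$. Hence $\sigma=\lambda-\tau\ge1/(4J)\ge2^{-m-1}$, and $D=P$.

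Bidder 1's prescribed bid has a negative net bid and yields $D=0$. Conversion only lowers $y$ and keeps $P\ge3/4$, so (6) applies. ∎

Thus the bound of BBLS, even if computed exactly, stays at or above $1/32$ on all these grids. Theorem 3 concerns their conversion. It does not exclude good piecewise constant profiles obtained in other ways.

## 5. The Cost of a Pointwise Best Response

The pattern search of BBLS accesses the auction only by evaluating a bidder's expected utility at bids of its choice. We now ask how many evaluations any such procedure needs. Throughout this section, values and admissible bids lie in $[0,1]$.

### 5.1 A Lower Bound

We use the following theorem of Alon and Vu (1997). There are invertible $m\times m$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $m^{(1/2+o(1))m}$.

**Theorem 4.** *Fix any MRC rule. Consider challenger auctions with $n$ bidders, a two-minded bidder 1, and truthful opponents, where the rival's value is uniform and all other values are deterministic. Suppose that a randomized algorithm accesses the prior only through exact evaluations of $\bar u_1$, and estimates bidder 1's best response utility with error less than $1/8$ with probability at least $2/3$. Then it needs $n^{\Omega(n)}$ evaluations in the worst case.*

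*Proof.* Let $M$ be an Alon–Vu matrix of large order $m$, and let $\Lambda$ be the largest absolute entry of $M^{-1}$. After permuting rows and columns and possibly negating $M$, the vector $\zeta=M^{-1}\mathbf e_1$ satisfies $\zeta_1=\Lambda$ and $|\zeta_i|\le\Lambda$. Put
$$K=m+1,\qquad\rho=1/(2K),\qquad\omega=\rho/\Lambda.$$

Bidder 1 has value 1 for the main atom and $1/2$ for the side atom, whose net bid we call $t$. The rival's value is uniform on $[0,1/2]$. There are no compatible pairs. Apart from the constraint containing $t$, each constraint $p(I)\ge c$ below stands for a single-minded challenger with value $c$ who conflicts with the incumbents in $I$. The instance has a hidden parameter $\theta\in[0,1]$.

**A narrow spike.** Take incumbents $f_1,f_2,\bar f,g_1,g_2,g_3,\bar g$ of value $\omega$, and $K$ incumbents of value $3\rho$ whose total payment we call $z$. Impose
$$z\ge\theta,\qquad f_i+\bar f\ge\omega,\qquad g_i+\bar g\ge\omega,\qquad z+\sum_if_i+\sum_ig_i\ge t.$$
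These incumbents pay at least $2\omega+z+\frac12\sum_if_i+\frac23\sum_ig_i$ in total, with equality exactly if the five middle constraints are tight. The unique cheapest solution (up to the division of $z$) therefore covers $(t-\theta)^+$ first with the $f_i$, then with the $g_i$, and then with $z$.

In this solution, $\nu:=f_1-g_1$ lies in $[0,\omega]$. It vanishes unless $\theta<t<\theta+5\omega$, and it equals $\omega$ at $t=\theta+2\omega$.

**Amplification.** Add incumbents $\xi_i,\bar\xi_i$ of value $3\rho$, with $\xi_i+\bar\xi_i\ge2\rho$, for $i\le m$. Write each equation of
$$M(\xi-\rho\mathbf 1)=(f_1-g_1)\,\mathbf e_1$$
as two inequalities. Remove negative coefficients by replacing $-\xi_i$, $-f_1$ and $-g_1$ with $\bar\xi_i-2\rho$, $\bar f-\omega$ and $\bar g-\omega$. We impose the resulting covering constraints. For a row with $\kappa\geq1$ nonzero entries, each involves $\kappa$ incumbents of value $3\rho$ and has right side $\kappa\rho$ or $\kappa\rho+\omega$.

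**Transfer to bidder 1.** Add incumbents $q_1,\dots,q_K$ of value $3\rho$. For $j\le K$, impose
$$p_1+\sum_iq_i\ge\tfrac12,\qquad q_j+\bar\xi_1\ge\rho,\qquad p_1+\sum_{i\ne j}q_i+\xi_1\ge\tfrac12+\rho. \tag{7}$$

**The payment.** There are $n=\Theta(m)$ bidders, and all values lie in $[0,1]$. Since $3K\rho=3/2$, the net bid of every challenger except the rival is below the total bid of its conflicting incumbents, whatever bidder 1 bids. So bidder 1 wins nothing if $y>b_1$, and Lemma 1 applies if $y<b_1$.

In the relaxed program, the revenue is at least the optimum of the spike stage plus $2m\rho+1/2$. Equality requires that the spike stage is optimal, that $\xi_i+\bar\xi_i=2\rho$ for all $i$, and that the first constraint in (7) is tight. The remaining constraints then force $\xi=\rho\mathbf 1+\nu\zeta$ and $q_j=\Lambda\nu$, and so
$$p_1=\tfrac12(1-\nu/\omega).$$
These payments are feasible, because $\Lambda\nu\le\rho$. Lemma 2 therefore applies with $F=\frac12(1-\nu/\omega)$.

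**Hiding the spike.** If $\nu=0$, bidder 1's expected utility is $2b_1(1-b_1)$ for $b_1\le1/2$ and $1/2$ otherwise. For $\theta=1$ we always have $\nu=0$, so the best response utility is $1/2$.

Now let $H=\lfloor1/(10\omega)\rfloor$ and $\theta=5\omega j$ for an integer $0\le j<H$. The bid $(1/2,\ 1/2+\theta+2\omega)$ earns $3/4$. Yet $\bar u_1$ agrees with the case $\theta=1$ unless $t\in(\theta,\theta+5\omega)$, and these $H$ intervals are disjoint.

Run an algorithm that makes $Q$ evaluations on the instance $\theta=1$. One of the intervals is hit with probability at most $Q/H$. To be correct both on the corresponding instance and on $\theta=1$, the algorithm needs $Q\ge H/3=n^{\Omega(n)}$. ∎

### 5.2 A Matching Upper Bound

For $\mu\in(0,1]$, let the *$\mu$-regularized rule* select the core payoffs that maximize
$$G(\pi)=\pi(N)-\mu\,\|\pi-\pi^V\|_2^2 .$$
Since revenue equals $w(N)-\pi(N)$, this rule trades off the two objectives that VCG-nearest optimizes one after the other.

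**Theorem 5.** *Consider any CA with $n$ bidders whose values and bids lie in $[0,1]$.*

*(a) The revenue of the $\mu$-regularized rule exceeds the minimum core revenue at the same bids by at most $\mu n$. If $\mu\le1/(2\cdot n!)$, the rule is VCG-nearest.*

*(b) Under this rule, for every $r$-minded bidder and every $\varepsilon\in(0,1)$, there is a regular grid of $(2n/(\mu\varepsilon))^{O(r)}$ bids with the following property. For each valuation and each bid, some grid bid yields at most $\varepsilon$ less utility against every profile of opposing bids.*

Part (a) is a quantitative instance of exact regularization of linear programs (Mangasarian & Meyer, 1979). Part (b) combines a continuity estimate with a rounding trick from multi-item pricing that is usually credited to Nisan (see Chawla, Hartline, & Kleinberg, 2007).

*Proof.* (a) All core payoffs satisfy $0\le\pi\le\pi^V\le\mathbf 1$, so $\|\pi-\pi^V\|_2^2\le n$. Comparing the maximizer of $G$ with the VCG-nearest point $\pi^\circ$ gives the revenue bound.

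The cone of feasible directions at $\pi^\circ$ is defined by inequalities with coefficients in $\{0,\pm1\}$. By Cramer's rule, its intersection with each orthant is generated by integer vectors $d$ with $\|d\|_\infty\le(n-1)!$. Each satisfies $d(N)\le0$, and the derivative of $G$ along it is
$$d(N)-2\mu\,(\pi^\circ-\pi^V)\cdot d.$$
If $d(N)=0$, then $d$ is a feasible direction within the minimum-revenue core, and the derivative is nonpositive by the choice of $\pi^\circ$. Otherwise the derivative is at most $-1+2\mu\,n!\le0$. So $\pi^\circ$ maximizes the strictly concave function $G$.

(b) Suppose that bidder $i$ changes each of his bids by at most $\delta$. Let $G,G'$ be the objectives before and after the change, and $\pi,\pi'$ their maximizers. The right sides of (1) and the coordinates of $\pi^V$ move by at most $2\delta$. These right sides are nonnegative, so $\tilde\pi=(\pi'-2\delta\mathbf 1)^+$ lies in the original core.

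Passing from $\pi'$ to $\tilde\pi$ changes the linear part of the objective by at most $2n\delta$ and the squared distance by at most $8n\delta$. Thus $G(\tilde\pi)\ge G'(\pi')-10n\delta$. By symmetry, $G'(\pi')\ge G(\pi)-10n\delta$. Strong concavity now gives $\mu\|\tilde\pi-\pi\|_2^2\le20n\delta$, and hence
$$|\pi_i-\pi_i'|\le2\delta+\sqrt{20n\delta/\mu}. \tag{8}$$

Put $\eta=\mu\varepsilon^2/(160n)$, and take a grid with $\lceil\eta^{-2}\rceil+1$ points per axis. Given a valuation $v$ and a bid $a$, let $a'$ be a grid bid within $\eta^2$ of $a+\eta(v-a)$ in each coordinate. Then $\|a'-a\|_\infty\le2\eta$.

Fix the opposing bids, and let $X,X'$ be the possibly empty bundles won with $a$ and $a'$. Adding the two inequalities that express efficiency gives $(a'-a)(X')\ge(a'-a)(X)$. It follows that $(v-a)(X')\ge(v-a)(X)-2\eta$. By (8), the utility of $a'$ is
$$(v-a')(X')+\pi'_i\ \ge\ (v-a)(X)+\pi_i-8\eta-\sqrt{40n\eta/\mu}.$$
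The first two terms on the right are the utility of $a$, and the last two subtract at most $\varepsilon$. ∎

Taking $\mu=1/(2\cdot n!)$ shows that $n^{O(rn)}\varepsilon^{-O(r)}$ evaluations suffice under VCG-nearest, for every prior. For $r=2$ and fixed $\varepsilon<1/8$, Theorems 4 and 5 thus determine the worst-case number of evaluations to be $n^{\Theta(n)}$. If we instead take $\mu=1/\mathrm{poly}(n)$ and fix $r$, polynomially many evaluations suffice.

**Remark 2.** For such $\mu$, with bids capped at 1, the verification problem of Theorem 2 can be solved in randomized polynomial time under the regularized rule. With independent values, the best response utility is 1-Lipschitz in the valuation in the maximum norm. The truthful utility is $\mathbb E[\pi_i]$, which obeys (8). It therefore suffices to evaluate polynomially many pairs of a valuation and a bid. Each evaluation can be done by sampling, because in a challenger auction the payments solve a convex quadratic program of polynomial size.

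## 6. Conclusion

We have shown that the verification method of BBLS cannot be made both efficient and accurate for minimum-revenue core-selecting rules unless P = NP, even with independent uniform values and at most three bundles per bidder. Each of its two steps, rounding the strategies and finding best responses, can require exponential effort. Random values do not remove the obstacle, because revenue minimization can cancel the noise exactly.

These are worst-case results. Our auctions are synthetic and have many bidders, and the single-minded winners are close to best responding only because their values are small. The results cast no doubt on the theorem of BBLS, and they say nothing about the numbers reported for their small domains. For auction design, they show that insisting on exactly minimal revenue has a computational cost, which a slight relaxation avoids when bids are bounded and each bidder has few bundles.

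Two questions remain open. First, we do not know whether Theorem 2 holds for a two-minded bidder when every value has a bounded density. Second, we do not know whether some rule that always selects bidder-Pareto-optimal core payments admits efficient verification.
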